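# A short proof of the limit theorems for gamma kernel estimators in positive recurrent jump-diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hanif (2016) stated that the gamma kernel estimators of the first two infinitesimal moments of a positive recurrent, nondegenerate jump-diffusion are strongly consistent and asymptotically normal under high-frequency sampling. We give one short proof for both moments and for interior and boundary points, based on a single Itô identity used twice. The published statements need two corrections, which we justify by counterexamples. First, the effective sample size must diverge; for almost sure convergence we require it to exceed a power of $\log n$. Second, the limit variance for the second moment is given by the fourth jump moment; for that limit law we require jump moments of some order above four. Both limit laws assume the smoothness needed for the bias formula.

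## 1. Introduction

The infinitesimal moments of a Markov process can be estimated by kernel regression on powers of its increments. Bandi and Phillips (2003) developed the asymptotic theory for recurrent diffusions, and Bandi and Nguyen (2003) allowed jumps. For positive data, the gamma kernel of Chen (2000) is a natural choice. Gospodinov and Hirukawa (2012) applied it to diffusions, and Hanif (2016, Theorems 1 and 2) to jump-diffusions.

Hanif's argument follows Bandi and Nguyen. It splits each estimator into three or four integrals and treats them with Lévy's modulus of continuity, the occupation formula, the ratio limit theorem and Knight's embedding. Two of these steps need repair. The modulus of continuity fails for paths with jumps. The ratio limit theorem concerns fixed functions and gives no rate, whereas the kernel changes with the sample and the bias has to be found to first order.

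Among later works, Park and Wang (2021) treat conventional kernels without assuming stationarity. Kim, Park, and Wang (2021) control the bias through the spatial increments of local time and the Bouleau–Yor formula. Song and Wang (2017) use gamma kernels in an integrated model, assuming stationarity, a mixing rate and moments of all orders.

The proof given here splits the estimator only once, into a conditional mean and a discrete martingale. It then uses the fact that, by Itô's formula, the error in the time average of a derivative $f'$ is controlled by $f$ alone. Taking $f'$ to be a kernel gives the denominator and the variance. Taking $f$ to be a kernel gives the bias. No modulus of continuity, local time calculus, time change or mixing condition is needed.

The ingredients have precedents. The use of Itô's or Tanaka's formula for occupation averages is classical for continuous diffusions; see van Zanten (2000), Kutoyants (2004), and Loukianova and Loukianov (2008). Identity (2.5) is the Stein identity of the gamma law (Diaconis & Zabell, 1991). Truncation is a standard route to strong consistency (Mack & Silverman, 1982). The fourth-moment variance appears, for symmetric kernels, in Bandi and Nguyen (2003).

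Hanif's theorems are false as printed, so we prove them in corrected form. We add a lower bound on the bandwidth. For the second limit law we also correct the variance and assume jump moments of order above four. Remark 3 lists all the differences.

Section 2 describes the model and the estimators. Section 3 states the assumptions, three lemmas and the theorems. Section 4 gives the proofs and the counterexamples.

## 2. The jump-diffusion model and the gamma kernel

Let $X$ be a càdlàg strong Markov process on an open interval $I\supset(0,\infty)$, with any initial law, that solves

$$dX_t=\mu_0(X_t)\,dt+\sigma(X_t)\,dW_t+dJ_t,\qquad \mu_0(a)=\mu(a)-\int z\,\nu(a,dz). \tag{2.1}$$

From the state $a$, jumps occur at rate $\lambda(a)$ and have size $c(a,y)$, where $y$ has law $\Pi$. Thus $\nu(a,\cdot)=\lambda(a)\Pi\{y:c(a,y)\in\cdot\}$. The generator is

$$\mathcal AF=\tfrac12\sigma^2F''+\mu_0F'+QF,\qquad QF(a)=\int[F(a+z)-F(a)]\,\nu(a,dz). \tag{2.2}$$

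The infinitesimal moments are

$$M^1=\mu,\qquad M^2=\sigma^2+\int z^2\nu(\cdot,dz),\qquad M^l=\int z^l\nu(\cdot,dz)\quad(l\ge3).$$

We observe $X_{i\Delta}$ for $0\le i\le n$ and put $T=n\Delta$. The step $\Delta$ and the bandwidth $b$ are deterministic, with $T\to\infty$, $\Delta\to0$ and $b\to0$ as $n\to\infty$. The gamma kernel at a design point $x\ge0$ is

$$K(a)=\frac{a^{x/b}e^{-a/b}}{b^{x/b+1}\Gamma(x/b+1)}\quad(a>0),\qquad K(a)=0\quad(a\le0).$$

For $j=1,2$ the estimators are

$$\hat M^j=\frac1{\hat L}\sum_{i=0}^{n-1}K(X_{i\Delta})(X_{(i+1)\Delta}-X_{i\Delta})^j,\qquad \hat L=\Delta\sum_{i=0}^{n-1}K(X_{i\Delta}). \tag{2.3}$$

The following notation lets us treat both kinds of design point together.

| | Interior $x$ | Boundary $x$ |
|---|---|---|
| Design point | $x>0$ fixed | $x/b\to d\in[0,\infty)$, with $0\in I$ |
| Limit point $x_0$ | $x$ | $0$ |
| Kernel width $h$ | $b^{1/2}$ | $b$ |
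| Limit shape $k(u)$ | $(2\pi x)^{-1/2}e^{-u^2/(2x)}$ | $u^de^{-u}1_{\{u>0\}}/\Gamma(d+1)$ |
| $\kappa=\int k^2$ | $\dfrac1{2\sqrt{\pi x}}$ | $\dfrac{\Gamma(2d+1)}{2^{2d+1}\Gamma^2(d+1)}$ |

We need two facts about $K$. First,

$$k_n(u):=hK(x_0+hu)\to k(u)\ \text{ locally uniformly on }\mathbb R\setminus\{0\},\qquad k_n(u)\le Ce^{-|u|/2}. \tag{2.4}$$

At the boundary this is immediate. In the interior the limit is Stirling's formula, and it holds at $u=0$ too. For the bound, choose $u_0>0$ with $k(\pm u_0)<k(0)e^{-u_0/2}$ and use that $k_n$ is log-concave with mode $0$.

Second, differentiation gives

$$K'=-\frac{a-x}{ab}K,\qquad\text{that is,}\qquad \frac{a-x}{b}K=K-(aK)'. \tag{2.5}$$

## 3. Assumptions and main results

**A1.** The functions $\mu,\sigma,\lambda$ and $c(\cdot,y)$ are $C^2$ on $I$, with $\lambda\ge0$ and $\sigma^2>0$. For some $\alpha>2$,

$$|\mu(a)|+|\sigma(a)|+\int|z|\,\nu(a,dz)\le C(1+|a|),\qquad \int|z|^\alpha\nu(a,dz)\le C(1+|a|^\alpha).$$

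**A2.** $X$ is positive Harris recurrent, with invariant probability $\pi$.

**A3.** $b^{-1}\bar L(T,x)\,(\Delta\log(1/\Delta))^{1/2}\to0$ almost surely, where

$$\bar L(T,x)=\lim_{\epsilon\downarrow0}\frac1{2\epsilon}\int_0^T1_{\{|X_t-x|\le\epsilon\}}\,dt .$$

**A4.** $\Delta=o(b^2)$.

**A5.** $Th\to\infty$.

**A6($j$).** $Th\ge(\log n)^\gamma$ for large $n$, for some $\gamma>(\alpha+j)/(\alpha-j)$.

**Remark 1.** A1–A3 are Hanif's assumptions, without his global Lipschitz condition, which serves only to construct $X$. A4 is weaker than the sampling condition of his corollaries. By Lemma 1(c), it also follows from A3. In A6(1), the value $\gamma=3$ always suffices.

**Remark 2.** Hanif writes $[0,\infty)$ for the range of $X$ and assumes $\sigma^2>0$. A solution of (2.1) with $\sigma(0)\ne0$ becomes negative as soon as it reaches $0$, which is why we use an open interval. The interior results allow $I=(0,\infty)$, with $\sigma$ vanishing at $0$. The boundary results keep the assumption $\sigma(0)\neq0$.

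Write

$$S_n(g)=\frac1n\sum_{i=0}^{n-1}g(X_{i\Delta}),\qquad \bar S_T(g)=\frac1T\int_0^Tg(X_t)\,dt,\qquad D_T(g)=\bar S_T(g)-\pi(g).$$

Norms are taken with respect to Lebesgue measure. Constants $C$ do not depend on $n$, $T$ or the functions $f,g$ in Lemma 1. The symbol $\varepsilon_T$ denotes a uniformly bounded random variable, not depending on $f$ or $g$, that tends to $0$ almost surely as $T\to\infty$. We call a martingale $N$ *tame* if $N_0=0$, its jumps are bounded by $C$, and $\langle N\rangle_T\le CT$.

**Lemma 1.** *Under A1 and A2, $\pi$ has a strictly positive, locally Lipschitz density $s$. Let $g$ be continuous and $f$ be $C^1$, both supported in a fixed compact interval $I_0\subset I$, and let $T\ge1$. Then:*

*(a) $|D_T(g)|\le\|g\|_1(\varepsilon_T+|N_T|/T)$ for a tame martingale $N$ that depends on $g$.*

*(b) $E|D_T(f')|\le o(1)\|f\|_1+CT^{-1/2}\|f\|_2$, uniformly in $f$ as $T\to\infty$.*

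*(c) $\bar L(T,x)/T\to s(x_0)$ in $L^1$.*

**Lemma 2.** *Assume A1, A2 and A4.*

*(a) Let $q\ge1$. Let $\phi_n$ be Borel functions such that $|\phi_n(x_0+hu)|\le C(1+|u|)^C$ and $\phi_n(x_0+hu)$ converges locally uniformly to a continuous function $\phi(u)$. Then*

$$h^{q-1}S_n(K^q\phi_n)\to s(x_0)\int k^q\phi$$

*in probability, and almost surely if $T/\log n\to\infty$.*

*(b) If $x$ is interior, $s'(x)$ exists and A5 holds, then $b^{-1}S_n((\cdot-x)K)\to s(x)+xs'(x)$ in probability.*

**Lemma 3.** *Assume A1, A2, A4 and A5. For $j\in\{1,2\}$ put*

$$\xi_i=T^{-1}K(X_{i\Delta})(X_{(i+1)\Delta}-X_{i\Delta})^j,\qquad \rho=\frac{\alpha-j}{\alpha+j}.$$

*There is a constant $C_0$ such that $\max_{i<n}|\xi_i|\le C_0(Th)^{-\rho}$ with probability tending to one. Under A6($j$), this holds almost surely for all large $n$.*

The bias coefficients are

$$B_j(x)=(M^j)'(x)\left\{1+\frac{xs'(x)}{s(x)}\right\}+\frac x2(M^j)''(x).$$

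For the limit laws we impose

$$Thb^2=O(1). \tag{3.1}$$

This means $b=O(T^{-2/5})$ in the interior and $b=O(T^{-1/3})$ at the boundary. By Lemma 2(a), it is equivalent to $b^{5/2}\hat L=O_P(1)$ and to $b^3\hat L=O_P(1)$, respectively.

**Theorem 1.** *Assume A1, A2, A5, and either A3 or A4. For interior and boundary $x$, $\hat M^1-M^1(x)\to0$ in probability, and almost surely under A6(1).*

*If (3.1) holds and $s'(x)$ exists, then, with or without A6(1),*

$$\sqrt{h\hat L}\,\big(\hat M^1-M^1(x)-bB_1(x)\big)\Rightarrow\mathcal N\big(0,\kappa M^2(x_0)\big).$$

**Theorem 2.** *Assume A1, A2, A5, and either A3 or A4. For interior and boundary $x$, $\hat M^2-M^2(x)\to0$ in probability, and almost surely under A6(2).*

*If (3.1) holds, $s'(x)$ exists, $M^2$ is $C^2$ near $x_0$ and $\alpha>4$, then, with or without A6(2),*

$$\sqrt{h\hat L}\,\big(\hat M^2-M^2(x)-bB_2(x)\big)\Rightarrow\mathcal N\big(0,\kappa M^4(x_0)\big).$$

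**Corollary 1.** *In both limit laws, $\hat L$ may be replaced by $\bar L(T,x)$. It may also be replaced by $T$, if the variance is divided by $s(x_0)$. All these results remain true when A2 is replaced by stationarity and ergodicity.*

**Remark 3.** In the text of Hanif (2016) used here, displays (3.8)–(3.11) contain misprints; for example, the limit laws depend on $b$. We have taken the rates, constants and bandwidth ranges from his proofs and corollaries. Beyond this and Remarks 1 and 2, the statements differ from his as follows.

1. He imposes no lower bound on $Th$. Section 4.2 shows that A5 cannot be dropped, and that A5 alone does not give almost sure convergence. We do not claim that A6 is the weakest sufficient condition.
2. His variance for $\hat M^2$ is $4\kappa(M^2(x))^2$, which is incorrect. The correct variance requires a fourth jump moment, and we assume slightly more, namely $\alpha>4$.
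3. His bias formulas presuppose the derivatives $s'$ and $(M^2)''$. We state this smoothness explicitly.

## 4. Proofs

Besides Itô's formula, we use four standard results. In (T2) and (T3), $N$ is a locally square integrable martingale with $N_0=0$.

**(T1)** Under A2, $D_T(g)\to0$ almost surely for each fixed bounded Borel $g$ (Azéma, Kaplan-Duflo, & Revuz, 1967). This is our only use of A2.

**(T2)** For $q\ge2$, $E\sup_{r\le t}|N_r|^q\le C_qE\big[\langle N\rangle_t^{q/2}+\sum_{r\le t}|N_r-N_{r-}|^q\big]$ (see Jacod & Protter, 2012, Section 2.1.5).

**(T3)** If the jumps of $N$ are bounded by $A$, then $P(|N_t|\ge y,\ \langle N\rangle_t\le v)\le2\exp\{-y^2/(2v+2Ay)\}$ (Freedman, 1975; van de Geer, 1995).

**(T4)** Suppose that the conditional variances of a martingale difference array sum to $v+o_P(1)$, with $v$ constant, and that its conditional absolute $p$th moments sum to $o_P(1)$ for some $p>2$. Then the row sums converge in law to $\mathcal N(0,v)$ (Hall & Heyde, 1980, Corollary 3.1 and the remarks following it).

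By (T3), tame martingales satisfy $N_T/T\to0$ in probability, even if $N$ changes with $n$. The convergence is almost sure when $T/\log n\to\infty$.

We also need the usual estimates for one increment. By Hölder's inequality, $\int|z|^q\nu(a,dz)\le C(1+|a|)^q$ for $1\le q\le\alpha$. Hence (T2) and Gronwall's lemma give

$$E_a\sup_{r\le t}|X_r-a|^q\le Ct(1+|a|)^q\qquad(t\le1,\ 2\le q\le\alpha). \tag{4.1}$$

For an integer $1\le l<\alpha$, the functions $\lambda(a)c(a,\cdot)^l$ are bounded in $L^{\alpha/l}(\Pi)$, locally in $a$. So $\mu_0$ and $M^l$ are continuous. Itô's formula gives

$$m_l(a):=\frac{E_a(X_\Delta-a)^l}{\Delta}=\frac1\Delta\int_0^\Delta E_a\sum_{i=1}^l\binom li(X_t-a)^{l-i}M^i(X_t)\,dt .$$

By (4.1), which also supplies uniform integrability,

$$|m_l(a)|\le C(1+|a|)^l,\qquad m_l(a)\to M^l(x_0)\quad\text{as }\Delta\to0,\ a\to x_0. \tag{4.2}$$

Suppose that $l=j\le2$ and that $M^j$ is $C^2$ near $x_0$. For $a$ near $x_0$, the sum under the expectation then differs from $M^j(a)$ by at most $C(|X_t-a|+|X_t-a|^2)$. Therefore

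$$m_j(a)=M^j(a)+O(\Delta^{1/2})\quad\text{uniformly near }x_0. \tag{4.3}$$

**Proof of Lemma 1.** Put $F(a)=\int_{-\infty}^a2f/\sigma^2$. Then $\|F\|_\infty\le\|F'\|_1\le C\|f\|_1$ and

$$\mathcal AF=f'+\beta f+QF,\qquad \beta=\frac{2\mu_0-(\sigma^2)'}{\sigma^2}.$$

Only jumps whose segment meets $I_0$ contribute to $QF$. Their rate is bounded: it is at most $\lambda(a)$ near $I_0$, and at most $C(1+|a|)/\operatorname{dist}(a,I_0)$ elsewhere. So $Q$ acts on these functions $F$ as a fixed bounded signed kernel. Itô's formula reads

$$\bar S_T(f'+\beta f+QF)=\frac{F(X_T)-F(X_0)-N_T}{T}, \tag{4.4}$$

where the martingale $N$ has jumps bounded by $C\|f\|_1$ and

$$\langle N\rangle_T\le CT\big(\bar S_T(f^2)+\|f\|_1^2\big). \tag{4.5}$$

Letting $T\to\infty$ gives $\pi(\mathcal AF)=0$. We may therefore replace $\bar S_T$ by $D_T$ in (4.4).

For any fixed bounded signed kernel $R$, we have $\sup_y|D_T(R1_{(y,\infty)})|\to0$ almost surely. This is the Glivenko–Cantelli argument: split $R$ into positive kernels, apply (T1) to countably many open and closed half-lines, and use monotonicity in $y$. Both $G=f$ and $G=F$ can be written as $G=\int G'(y)1_{(y,\infty)}\,dy$, so

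$$|D_T(QF)|\le\varepsilon_T\|f\|_1,\qquad |D_T(\beta f)|\le\varepsilon_T\|f'\|_1. \tag{4.6}$$

Thus (4.4) yields the basic inequality

$$|D_T(f')|\le|D_T(\beta f)|+\varepsilon_T\|f\|_1+|N_T|/T. \tag{4.7}$$

*Part (a).* Let $\|g\|_1=1$. Fix a continuous probability density $g_0$ supported in $I_0$, and let $f$ be the primitive of $g-g_0\int g$ that is supported in $I_0$. Then $\|f\|_\infty\le\|f'\|_1\le2$, so $N$ is tame. Now (4.6), (4.7) and (T1) for $g_0$ give (a).

*The density.* From $\pi(\mathcal AF)=0$ we get $|\pi(f')|\le C\pi(|f|)+C\|f\|_1$. With the $f$ just used, this gives $|\pi(g)|\le C\|g\|_1$, so $\pi$ has a locally bounded density. The same inequality then gives $|\pi(f')|\le C\|f\|_1$ for every $f$. Hence the density has a locally Lipschitz version $s$.

For positivity, fix $y\in I$ and put $v(a)=(\epsilon-|a-y|)_+$. Apply $\pi(\mathcal AF)=0$ to mollifications $F$ of $v^3$. Since $(v^3)''=6v-6\epsilon^2\delta_y$ and $QF\ge-\lambda F$, we obtain

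$$3\epsilon^2\sigma^2(y)s(y)\ge\pi\big(3\sigma^2v-3|\mu_0|v^2-\lambda v^3\big).$$

For small $\epsilon$, the integrand is positive wherever $v>0$. So the zero set of $s$ is open. It is also closed and $s\not\equiv0$, so it is empty.

*Part (b).* By (a) and the local boundedness of $s$, we have $E\bar S_T(|g|)\le C\|g\|_1$. Hence (4.5) gives $EN_T^2\le CT\|f\|_2^2$. Now use (4.7) again, this time bounding $D_T(\beta f)$ by (a).

*Part (c).* Apply (a) to triangular densities shrinking to $x$. Fatou's lemma gives $E|\bar L(T,x)/T-s(x)|\le E\varepsilon_T+CT^{-1/2}$. ∎

From now on $I_0$ is a compact neighbourhood of $x_0$, contained in $(0,\infty)$ in the interior case. We fix a smooth function $0\le\chi\le1$ that is supported in $I_0$ and equals $1$ near $x_0$.

**Proof of Lemma 2.** Let $g$ be $C^2$ and supported in $I_0$, with $\Delta\|g'\|_\infty\le C$. Integration by parts on each sampling interval gives

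$$\bar S_T(g)-S_n(g)=\frac1T\int_0^T\big(\Delta\lceil t/\Delta\rceil-t\big)\,dg(X_t).$$

The integrand lies in $[0,\Delta]$. By Itô's formula there is therefore a tame martingale $N$ with

$$|\bar S_T(g)-S_n(g)|\le\Delta\,\bar S_T(|\mathcal Ag|)+|N_T|/T. \tag{4.8}$$

*Part (a).* Put $w(u)=1/\cosh(u/4)$. For $\psi=w$ or $\psi\in C_c^2(\mathbb R)$, let

$$g_\psi(a)=\chi(a)\,h^{-1}\psi\big((a-x_0)/h\big).$$

Omitting $\chi$ changes this function by $o(1)$, uniformly. Lemma 1(a) gives $\bar S_T(g_\psi)\to s(x_0)\int\psi$. Moreover,

$$\|g_\psi'\|_\infty\le Ch^{-2},\qquad|\mathcal Ag_\psi|\le Ch^{-2}(1+g_w),\qquad\Delta h^{-2}\to0 .$$

By (4.8), $S_n(g_\psi)$ has the same limit.

These limits are almost sure if $T/\log n\to\infty$. Otherwise they hold in probability, and we argue along subsequences on which they hold almost surely for $w$ and a countable dense family of $\psi$. They say that the finite measures

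$$\frac1{nh}\sum_{i<n}w(u_i)\,\delta_{u_i},\qquad u_i=\frac{X_{i\Delta}-x_0}{h},$$

converge weakly to $s(x_0)w(u)\,du$. By (2.4), the functions $k_n(u)^q\phi_n(x_0+hu)/w(u)$ are uniformly bounded. Off $0$, they converge locally uniformly to $k^q\phi/w$, which is continuous there. Integrating them against these measures proves (a).

*Part (b).* Put $f(a)=\chi(a)\,aK(a)$. By (2.4) and (2.5),

$$b^{-1}S_n((\cdot-x)K)=S_n(K)-S_n(f')+o(1)$$

and

$$|f^{(l)}(x+hu)|\le Ch^{-1-l}e^{-|u|/4}\qquad(0\le l\le3).$$

In particular $\Delta\|\mathcal A(f')\|_\infty\le C\Delta/b^2\to0$, so (4.8) gives $S_n(f')=\bar S_T(f')+o_P(1)$. Lemma 1(b) gives

$$E|D_T(f')|\le o(1)+C(Th)^{-1/2}\to0 .$$

Finally, insert $s(a)=s(x)+s'(x)(a-x)+o(|a-x|)$ into $\pi(f')$. We have $\int f'=0$ and $\int(a-x)f'(a)\,da=-\int f\to-x$, and the remainder vanishes by the bound on $f'$. Thus $\pi(f')\to-xs'(x)$. Since $S_n(K)\to s(x)$ by (a), the result follows. ∎

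**Proof of Lemma 3.** Let $\tau\ge1$, $\eta\le1$ and $\delta=c_0\eta^2$, where $c_0$ is a small constant. Let $H(\tau,\eta)$ be the event that

$$e^{-|X_t-x_0|/(2\eta)}\,|X_{t'}-X_t|^j>(\tau\eta)^{1-\rho}\quad\text{for some }t\le\tau\text{ and }t'\in[t,t+\delta].$$

We first show that $P(H(\tau,\eta))\le C(\tau\eta)^{-\rho}$.

For an integer $l\ge1$, let $\theta_1$ be the first time at which $|X-x_0|\le l\eta$, and let $\theta_{i+1}$ be the first such time from $\theta_i+\delta$ on. By (4.1) and the choice of $c_0$, the process stays within $2l\eta$ of $x_0$ during $[\theta_i,\theta_i+\delta]$ with conditional probability at least $1/2$. Hence

$$\frac\delta2\,E\#\{i:\theta_i\le\tau\}\le E\int_0^{\tau+1}1_{\{|X_t-x_0|\le2l\eta\}}\,dt\le Cl\tau\eta .$$

The last bound follows from Lemma 1(a) when $l\eta$ is small, and is trivial otherwise.

Suppose that $H(\tau,\eta)$ occurs with $(l-1)\eta\le|X_t-x_0|\le l\eta$. Then $t$ and $t'$ lie in some interval $[\theta_i,\theta_i+2\delta]$ with $\theta_i\le\tau$. On that interval, $X$ moves from $X_{\theta_i}$ by more than $\frac12\{e^{(l-1)/2}(\tau\eta)^{1-\rho}\}^{1/j}$. Apply (4.1) with $q=\alpha$ at each $\theta_i$. Since $(1-\rho)\alpha/j=1+\rho$,

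$$P(H(\tau,\eta))\le C\sum_{l\ge1}\frac{l\tau\eta}{\delta}\cdot\delta\,l^\alpha e^{-l/2}(\tau\eta)^{-1-\rho}\le C(\tau\eta)^{-\rho}.$$

Now round $T$ and $h$ up to integer powers of two, $\tau$ and $\eta$. For large $n$ we have $\Delta\le\delta$. Outside $H(\tau,\eta)$, (2.4) then gives $\max_i|\xi_i|\le C_0(Th)^{-\rho}$. This proves the first assertion.

Under A6($j$), since $n\ge T$, the pairs that occur with $\tau=2^m$ satisfy $\tau\eta\ge m^\gamma/C$. Summing the geometric series in $\eta$ bounds their total probability by $Cm^{-\gamma\rho}$. As $\gamma\rho>1$ and $T\to\infty$, the Borel–Cantelli lemma gives the second assertion. ∎

### 4.1. Proof of Theorems 1 and 2

By Lemma 1(c), A3 implies A4, so we assume A4. Let $E_i$ denote conditional expectation at time $i\Delta$, and put $Z_n=\sum_{i<n}(\xi_i-E_i\xi_i)$. Then

$$\hat M^j=\frac{S_n(Km_j)+Z_n}{S_n(K)},\qquad \hat L=T\,S_n(K). \tag{4.9}$$

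Lemma 2(a), with (4.1) and (4.2), gives

$$S_n(K)\to s(x_0)>0,\qquad S_n(Km_j)\to s(x_0)M^j(x_0),$$

and, for $2/j\le p\le\alpha/j$,

$$V_p:=\sum_{i<n}E_i|\xi_i|^p\le CT^{1-p}S_n\big(K^p(1+|\cdot|)^{jp}\big)=O\big((Th)^{1-p}\big). \tag{4.10}$$

These relations hold in probability, and almost surely under A6($j$).

*Consistency.* It remains to show that $Z_n\to0$. Put $p=\min(2,\alpha/j)>1$ and $\zeta=C_0(Th)^{-\rho}$. Since $Th\zeta\to\infty$, (4.10) gives $U_n:=\zeta^{1-p}V_p\to0$.

Define $Z_n'$ like $Z_n$, with $\xi_i1_{\{|\xi_i|\le\zeta\}}$ in place of $\xi_i$. On the event of Lemma 3, $|Z_n-Z_n'|\le U_n$. The martingale $Z'$ has increments bounded by $2\zeta$ and total conditional variance at most $\zeta U_n$. By (T3), for each $y>0$,

$$P(|Z_n'|\ge y,\ U_n\le1)\le2\exp\left\{-\frac{y^2}{2\zeta(1+2y)}\right\}.$$

This tends to $0$. Under A6($j$) it is summable, because $1/\zeta\ge(\log n)^{\gamma\rho}/C_0$ and $\gamma\rho>1$. Both consistency claims follow.

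*The martingale term.* For the limit laws we have $\alpha>2j$. By Lemma 2(a) and (4.2), the conditional variances of the terms of $\sqrt{Th}\,Z_n$ sum to

$$h\,S_n\big(K^2(m_{2j}-\Delta m_j^2)\big)\to\kappa\,s(x_0)M^{2j}(x_0).$$

For $p=\alpha/j>2$, their conditional absolute $p$th moments sum to at most $C(Th)^{p/2}V_p=O_P((Th)^{1-p/2})$. Hence (T4) gives

$$\sqrt{Th}\,Z_n\Rightarrow\mathcal N\big(0,\kappa\,s(x_0)M^{2j}(x_0)\big). \tag{4.11}$$

*The bias.* Define $\phi_n$ by

$$m_j(a)-M^j(x)=(M^j)'(x)(a-x)+b\,\phi_n(a).$$

By (4.3), A4 and Taylor's formula, $\phi_n(x_0+hu)$ converges locally uniformly. The limit is $\frac12(M^j)''(x)u^2$ in the interior and $0$ at the boundary.

The same expansion bounds $|\phi_n(x_0+hu)|$ by $C(1+u^2)$ when $x_0+hu$ is near $x_0$. Elsewhere $b^{-1}\le h^{-2}\le Cu^2$, so (4.2) gives a polynomial bound. In both cases Lemma 2(a) yields

$$S_n(K\phi_n)\to\tfrac12x_0(M^j)''(x_0)\,s(x_0).$$

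In the interior, the linear term is given by Lemma 2(b). At the boundary, $(a-x)/b=u-x/b$ and $\int(u-d)k(u)\,du=1$, so Lemma 2(a) gives $b^{-1}S_n((\cdot-x)K)\to s(0)$. There we also have $B_j(x)\to(M^j)'(0)$, because $s$ is locally Lipschitz.

In both cases, (4.9) therefore becomes

$$\hat M^j-M^j(x)-bB_j(x)=\frac{Z_n}{S_n(K)}+o_P(b).$$

Multiply by $\sqrt{h\hat L}=\sqrt{Th\,S_n(K)}$. The remainder vanishes by (3.1), and (4.11) gives both limit laws. ∎

Corollary 1 follows because $\hat L/T$ and $\bar L(T,x)/T$ both tend to $s(x_0)$ in probability. For a stationary ergodic process, (T1) is Birkhoff's theorem.

Hanif starts his sums at $i=1$ and ends the denominator at $i=n$. This changes the numerator and denominator in (4.9) by $O(1/(Th))$ almost surely, which affects none of the conclusions.

### 4.2. Why the corrections are needed

This subsection is not used in the proofs above. Fix an interior point $x$ and any model satisfying A1 and A2, such as $dX=(1-X)\,dt+X\,dW$ on $(0,\infty)$.

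For the first two examples take $T=n^{1/10}$ and $b\ge T^{-3}$, so that $\Delta=T^{-9}$. Lemma 1(c), monotonicity in $T$ and the Borel–Cantelli lemma along powers of two give $\bar L(T,x)=O(T^{5/4})$ almost surely. Hence A3 holds. Put

$$G_n=\sqrt{h/T}\,\sum_{i<n}K(X_{i\Delta})\int_{i\Delta}^{(i+1)\Delta}\sigma(X_t)\,dW_t .$$

By Lemma 2(a), the conditional variances sum to $\kappa s(x)\sigma^2(x)+o_P(1)$, and the conditional absolute $\alpha$th moments sum to $O_P((nh)^{1-\alpha/2})$. So $G_n$ has a nondegenerate normal limit, whatever the size of $Th$. The rest of each increment has conditional absolute mean at most $C\Delta(1+|X_{i\Delta}|)$. Therefore

$$\hat M^1=\frac{G_n}{\sqrt{Th}\,S_n(K)}+O_P(1). \tag{4.12}$$

*A1–A3 do not imply consistency.* Take $b=T^{-3}$. Then $Th\to0$, and (4.12) shows that $|\hat M^1|\to\infty$ in probability. In this example $b^{1/2}\hat L\to0$, and the normalized error has limit variance $\kappa\sigma^2(x)$ rather than $\kappa M^2(x)$. So when jumps are present, an upper bound on the bandwidth alone does not give the limit law either.

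*A5 does not imply strong consistency.* Take $\lambda=0$ and $h=m/T$, with $m$ a fixed positive integer. The last term in (4.12) is now $\mu(x)+o_P(1)$, so $\hat M^1-\mu(x)$ has a nondegenerate normal limit.

The same limit holds conditionally on any event of positive probability determined by a fixed time $t$. Indeed, the terms before time $t$ are negligible, by Lemma 2(a) with a horizon of order $\sqrt T$, and (T4) applies to the rest. By Lévy's zero-one law, $|\hat M^1-\mu(x)|>1$ infinitely often, almost surely.

Now use $m=1,2,\dots$ on successive blocks of indices $n$. Choose the blocks so long that $T\ge m^2$ on the $m$th block and that such an error occurs in it with probability at least $1-2^{-m}$. Then $b\to0$ and $Th\to\infty$, but almost sure convergence fails.

*The variance for the second moment.* If $\lambda=0$, Theorem 2 gives limit variance $0$, whereas $4\kappa(M^2(x))^2>0$. If $M^4(x)>0$, Theorem 2 gives a nondegenerate limit at rate $\sqrt{h\hat L}$. Under its hypotheses, this also rules out the faster rate $\sqrt{h\hat L/\Delta}$ that appears in Section 4.2 of Hanif (2016).
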